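# EXISTENCE OF MAXIMA OF SEPARABLE FUNCTIONALS, AND THE CONSTRAINT SETS WHICH GUARANTEE IT UNDER BOUNDED COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a σ-finite measure $\mu$, we maximize $E(q)=\int_X e(x,q(x))\,d\mu$, with the value $\infty$ allowed, subject to $C(q)=\int_X c(x,q(x))\,d\mu\in N$, where $N$ lies in Euclidean $k$-space. Under Borel and closure assumptions, Wagner and Stone proved existence with no bound on $E$ when $C$ is bounded, $\mu$ is nonatomic, and $N$ is closed and convex. We weaken each of these three hypotheses. For bounded $C$, under a closure condition and compactness conditions on atoms, we determine for every $\mu$ exactly which sets $N$ guarantee existence. If $\mu$ is nonatomic, they are the closed sets containing a proper convex combination of each of their bounded infinite subsets. If $\mu$ has infinitely many atoms, they are the closed sets which are locally finite unions of closed half-spaces. Two other classes account for the remaining measures. The existence assertions hold for unbounded $C$ under an asymptotic condition, provided some maximizing sequence has bounded costs. For nonatomic $\mu$, one theorem then contains the existence theorems of Wagner and Stone and of Aumann and Perles.

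**1. Introduction.** Our subject is the existence of a function $q^*$ which maximizes a separable effectiveness functional $E$ while a separable cost functional $C$ is confined to a set $N$. The main result of Wagner and Stone [14, Theorem 6.13 (iii)] gives existence, under Borel and closure assumptions, when $C$ is bounded, $N$ is closed and convex, and either $\mu$ is nonatomic or $E$ is bounded above. In the nonatomic case the integrand $e$ is subject to no bound at all.

A second line of results begins with Aumann and Perles [2], continues with Berliocchi and Lasry [5] and Artstein [1], and is unified by Balder [3]. There $C$ may be unbounded, but growth conditions keep $E$ below $\infty$ at finite cost. Related closure and existence results are in [4], [7], [10] and [13].

Our main results are Theorems 6.3 and 6.4. Theorem 6.3 gives existence when $C$ may be unbounded, $E$ may be infinite at finite cost, $\mu$ may have atoms, and $N$ need not be convex. It assumes a closure condition, an asymptotic condition, boundedness or compactness conditions on atoms, a maximizing sequence with bounded costs, and the following property of the closed set $N$.

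| Measure $\mu$ | Property of $N$ |
|---|---|
| Finitely many atoms, no nonatomic part | None |
| Nonatomic | Every bounded infinite subset of $N$ has a proper convex combination in $N$ |
| A nonatomic part and a finite positive number of atoms | Every component of the complement is convex and locally polyhedral |
| Infinitely many atoms | $N$ is locally a finite union of closed half-spaces |

The asymptotic condition is automatic when $C$ is bounded. For nonatomic $\mu$ it also holds when $|e|$ grows faster than $|c|$ in an integrable sense, whatever the sign of $e$.

Theorem 6.4 shows that the table is exact for the bounded problems defined in § 5. For each $\mu$ and each $N$ outside the corresponding class, there is a problem with compact choice sets, integrands continuous in the choice variable, and bounded cost, whose supremum is 1 and is not attained.

Section 3 contains the geometry. Section 4 shows that a maximizing sequence yields either a solution or a function of finite cost and infinite effectiveness. Section 5 constructs the counterexamples. In § 6 the infinite effectiveness is transferred to a feasible function.

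To our knowledge the classification and cases (ii)–(iv) of Theorem 6.3 are new. Case (i) is in substance the known theory, and Lemmas 4.2, 6.1 and 6.2 adapt known arguments. Remarks 3.5 and 6.6 give further attributions.

**2. Preliminaries.** We largely keep the notation of [14]. Euclidean $n$-space is $\mathscr E_n$, and $\omega$ is the set of positive integers. We write cl, int, ri, bdy, conv and rng for closure, interior, relative interior, boundary, convex hull and range. Subscripts on vectors denote components. Sums and differences of sets are vector sums and differences. A measurable function is *summable* if its norm has finite integral.

Throughout, $\mu$ is a nonzero σ-finite measure over $X$. We partition $X=X'\cup X''$, where $\mu$ is nonatomic on $X'$ and $X''$ is a countable union of atoms. An atom has finite measure, and a measurable function is a.e. constant on it. We fix a countably valued measurable $\rho>0$ with $\int\rho\,d\mu=1$.

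For $x\in X$ let $Y(x)$ be a nonempty set, and let $\Omega=\{(x,y):y\in Y(x)\}$. Fix $c:\Omega\to\mathscr E_k$ and $e:\Omega\to\mathscr E_1$, and let
$$Z(x)=\{(c(x,y),e(x,y)):y\in Y(x)\}.$$
For a selection $q$ of $Y$ put $c^q=c(\cdot,q(\cdot))$, $e^q=e(\cdot,q(\cdot))$ and $z^q=(c^q,e^q)$. For a sequence $(q_n)$ we abbreviate these to $c^n,e^n,z^n$.

Let $\Phi$ be the set of selections for which $z^q$ is measurable and the integrals $C(q)=\int c^q\,d\mu$ and $E(q)=\int e^q\,d\mu$ exist, infinite values being allowed. Let
$$\Phi_*=\{q\in\Phi: c^q\text{ and }(e^q)^-\text{ are summable}\}.$$
Given $N\subset\mathscr E_k$, we call $q\in\Phi$ *feasible* if $C(q)\in N$. A *solution* maximizes $E$ among the feasible functions. A *maximizing sequence* is a sequence of feasible functions along which $E$ tends to its supremum over the feasible functions.

A *splice* of $q_1,q_2,\dots$ is a function equal to $q_n$ on $S_n$, for some measurable partition $(S_n)$ of $X$. A splice of finitely many members of $\Phi_*$ is in $\Phi_*$.

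We use two known theorems.

THEOREM 2.1 (Lyapunov [9]). *If $S\subset X'$ is measurable, $f:S\to\mathscr E_m$ is summable, and $0\le t\le1$, then $\int_Tf\,d\mu=t\int_Sf\,d\mu$ for some measurable $T\subset S$.*

THEOREM 2.2 (Balder [3]). *On a finite measure space, let $f^1,f^2,\dots$ be summable functions into $\mathscr E_m$ whose componentwise negative parts are uniformly integrable and whose integrals converge in $\mathscr E_m$. Then there is a summable $f$ such that $f(x)$ is a limit point of $(f^n(x))$ a.e. and $\int f\le\lim\int f^n$ componentwise.*

To allow for inequality constraints, fix $r\in\{0,\dots,k\}$ and define
$$P=[0,\infty)^r\times\{0\}^{k-r},\qquad Q=P\times(-\infty,0],\qquad R=\{0\}^k\times[0,\infty).$$
We shall require $N-P\subset N$, which is no restriction when $r=0$. Our hypotheses on the integrands are the following.

Condition (β) (closure). *If $q_n\in\Phi_*$, $f$ is summable, and $f(x)$ is a limit point of $(z^n(x))$ a.e., then $f-z^q\in Q$ a.e. for some $q\in\Phi_*$.*

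Condition (γ) (asymptotic directions). *For each $\varepsilon>0$ there is a summable $g_\varepsilon\ge0$ such that for each $q\in\Phi_*$, a.e. on $\{|c^q|>g_\varepsilon\}$,*
$$\operatorname{dist}(z^q,Q\cup R)\le\varepsilon|z^q|\ \text{ in }X',\qquad \operatorname{dist}(z^q,Q)\le\varepsilon|z^q|\ \text{ in }X''.$$

Condition (δ). *On each atom, $e^q$ is bounded above as $q$ ranges over any subset of $\Phi_*$ for which $c^q$ is bounded on that atom.*

Condition (κ). *On each atom, the values of $c^q$, $q\in\Phi_*$, form a compact set.*

The last two conditions are vacuous for nonatomic $\mu$. Condition (γ) places no restriction on $e^q$ where $|c^q|\le g_\varepsilon$.

We next relate these conditions to those of [14]. Condition (α) of that paper requires that $X$ be a metric space, $\Omega$ a Borel subset of a complete separable metric space, the projection $\Omega\to X$ continuous, $c$ and $e$ Borel, and $\mu$ Borel regular. Under (α), every Borel subset of $\Omega$ has a Borel section defined a.e. on its projection [14, Theorem 4.1 and Remark 4.2]. The set $Z(x)$ is *upper closed* if for each $(w,d)\in\operatorname{cl}Z(x)$ there is $b\ge d$ with $(w,b)\in Z(x)$.

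LEMMA 2.3. (i) *Condition* (β) *holds in each of the following cases:*

(a) *$Z(x)$ is closed a.e.;*

(b) *Condition* (α) *holds and $Z(x)$ is upper closed a.e.;*

(c) *Condition* (α) *holds, $\operatorname{cl}Z(x)\subset Z(x)+Q$ a.e., and $c_1,\dots,c_r$ are bounded below by a summable function of $x$.*

(ii) *If $\operatorname{rng}C$ is bounded, then* (γ) *holds.*

(iii) *If $\operatorname{rng}E$ is bounded above, then* (δ) *holds.*

*Proof.* Let $f$ be as in (β), so that $f(x)\in\operatorname{cl}Z(x)$ a.e. In case (a), choose $q$ with $z^q=f$ a.e. In the other cases we may take $f$ Borel, and we choose a section of the Borel set
$$\{(x,y):f(x)-(c,e)(x,y)\in Q_0\},$$
where $Q_0=-R$ in case (b) and $Q_0=Q$ in case (c). The resulting $q$ has summable $c^q$ and satisfies $e^q\ge f_{k+1}$. Hence $q\in\Phi_*$, which proves (i).

For (ii) and (iii) we may assume $\Phi_*\ne\varnothing$. Fix $i$ and a sign, and let $s=\sup\{\pm C_i(q):q\in\Phi_*\}<\infty$. By splicing, choose $q_n\in\Phi_*$ such that $\pm c^n_i$ increases with $n$ and its integral tends to $s$. The limit function is summable. It dominates each $\pm c^q_i$ a.e., since otherwise a further splice would exceed $s$. Thus one summable function dominates every $|c^q|$ a.e., and it serves as $g_\varepsilon$ for all $\varepsilon$.

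For (iii), splice $q$ on the atom with a fixed member of $\Phi_*$ off the atom. ∎

**3. Three classes of constraint sets.** This section involves no measure theory. Lemmas 3.1 and 3.2 supply the geometry for existence, and Lemmas 3.1, 3.3 and 3.4 supply it for the counterexamples.

A convex combination is *proper* if it gives positive weight to at least two distinct points. An open convex set is *locally polyhedral* if, within each bounded open cube, it agrees with a finite intersection of open half-spaces. Let $\mathscr K_0$ be the class of closed subsets of $\mathscr E_k$. For closed $N$ we write:

- $N\in\mathscr K_1$ if every bounded infinite subset of $N$ has a proper convex combination in $N$;
- $N\in\mathscr K_2$ if every component of $\mathscr E_k\setminus N$ is convex and locally polyhedral;
- $N\in\mathscr K_3$ if each point of $N$ has a neighborhood in which $N$ agrees with a finite union of closed half-spaces.

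We recall some facts from [11, § 18]. Each point $w$ of a convex set $K$ lies in the relative interior of exactly one face, denoted $K_w$. A face which meets the relative interior of a convex subset of $K$ contains that subset. A face $G$ satisfies $G=K\cap\operatorname{cl}G$, and a face properly contained in another has smaller dimension.

Given $N$, call a face *marked* if its relative interior meets $N$. Every point of $N\cap K$ lies in a maximal marked face. Call a sequence in $\mathscr E_k$ *stable* if all its subsequences have the same affine hull. Every sequence has a stable subsequence: take one whose affine hull has least dimension.

LEMMA 3.1. *For closed $N$ the following are equivalent:*

(i) $N\in\mathscr K_1$;

(ii) *every compact convex set has only finitely many maximal marked faces;*

(iii) *every bounded sequence in $N$ has a subsequence whose convex hull has a relative interior point in $N$.*

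*Proof.* Assume (i), and suppose a compact convex $K$ has infinitely many maximal marked faces. Choose a point of $N$ in the relative interior of each. These points are distinct, so they have a proper convex combination $w\in N$. The marked face $K_w$ contains two of the points, hence two distinct maximal marked faces. This is impossible, so (ii) holds.

Assume (ii). Given a bounded sequence in $N$, pass to a stable subsequence and let $K$ be its closed convex hull. Some marked face contains infinitely many terms. By stability this face has the dimension of $K$, so it is $K$. Thus (iii) holds.

Finally, apply (iii) to a sequence of distinct points $w^n$ of a bounded infinite subset of $N$. A relative interior point of the convex hull of the resulting subsequence has the form $(1-t)w+t(w^i+w^j)/2$, with $w$ in that hull, $i\ne j$ and $0<t<1$. This is a proper convex combination, so (i) holds. ∎

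LEMMA 3.2. *Let $N\in\mathscr K_2$, let $A$ be compact, let $(u^n)$ be bounded, and suppose $a^n\in A$ and $a^n+u^n\in N$ for $n\in\omega$. Then the convex hull $K$ of some subsequence of $(u^n)$ satisfies $(A+\operatorname{ri}K)\cap N\ne\varnothing$.*

*Proof.* Pass to a subsequence for which $(u^n)$ is stable and $a^n\to a\in A$. Let $K=\operatorname{conv}\{u^n\}$, and suppose $A+\operatorname{ri}K$ misses $N$. Then each set $a'+\operatorname{ri}K$, $a'\in A$, lies in one component of the complement of $N$. Let $U$ be the component containing $a+\operatorname{ri}K$. Since $U$ is open, it contains $a^n+\operatorname{ri}K$ for all large $n$. For these $n$ we have $a^n+u^n\in\operatorname{bdy}U$.

In an open cube containing $A+\operatorname{cl}K$, the set $U$ is given by finitely many strict linear inequalities. One of them, say $\eta\cdot w>b$, becomes an equality at $a^n+u^n$ for infinitely many of these $n$. For such $n$,
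$$\eta\cdot u>\eta\cdot u^n\qquad\text{for all }u\in\operatorname{ri}K.$$
These $u^n$ therefore all minimize $\eta\cdot u$ on $K$, and they lie in one hyperplane which misses $\operatorname{ri}K$. This contradicts stability. ∎

LEMMA 3.3. *If $N$ is closed and $N-A\in\mathscr K_1$ for every compact $A$, then $N\in\mathscr K_2$.*

*Proof.* Let $U$ be a component of the complement of $N$, and suppose $U$ is not convex. Take two points of $U$ whose segment leaves $U$, and join them by a polygonal path in $U$ with the fewest edges. Its first two edges are sides of a nondegenerate triangle whose third side meets $N$.

Prolong these two edges slightly within $U$, away from their common vertex. In suitable affine coordinates of their plane we obtain the triangle
$$\Delta=\{(s,t):|s|\le t\le1\}.$$
Its sides $|s|=t$ lie in $U$, and for some $\sigma>0$ it contains a point of $N$ with $t\le1-3\sigma$. We measure distances in the plane by these coordinates.

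For $|\theta|\le\sigma$, let $b^\theta$ minimize $t-\theta s$ on $N\cap\Delta$. Then $b^\theta$ lies in $N\cap\Delta\cap\{t\le1-\sigma\}$. This compact set has distance greater than some $2\varepsilon>0$ from the sides of $\Delta$.

Let $K$ be the closed disc of radius $\varepsilon$ about $0$ in the parallel plane through $0$. Let $u^\theta$ maximize $t-\theta s$ on $K$, and put $a^\theta=b^\theta-u^\theta$. Then $a^\theta+K\subset\Delta$, and $a^\theta+\operatorname{ri}K$ misses $N$ by the choice of $b^\theta$.

Let $A$ be the closure of the set of all $a^\theta$. A point of $a+\operatorname{ri}K$, $a\in A$, lies in $a^\theta+\operatorname{ri}K$ when $a^\theta$ is near $a$. Hence $A+\operatorname{ri}K$ misses $N$. Thus $N-A$ contains the infinitely many points $u^\theta$ but misses $\operatorname{ri}K$, which contains all their proper convex combinations. This contradicts the hypothesis, so $U$ is convex.

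Now let $B$ be a bounded open cube meeting $U$, and let $K=\operatorname{cl}(U\cap B)$. Its interior $U\cap B$ misses $N$, so its marked faces are proper. Taking $A=\{0\}$ gives $N\in\mathscr K_1$. By Lemma 3.1, finitely many supporting hyperplanes of $K$ cover $N\cap K$. Since $\operatorname{bdy}K\subset N\cup\operatorname{bdy}B$, finitely many supporting hyperplanes cover $\operatorname{bdy}K$.

A segment from a point of $\operatorname{int}K$ to a point outside $\operatorname{int}K$ meets one of these hyperplanes. Hence $U\cap B$ is the intersection of the corresponding open half-spaces. ∎

LEMMA 3.4. *Let $N\in\mathscr K_2\setminus\mathscr K_3$. Then there are $w^0\in N$, finite sets $D_n\subset\mathscr E_k$ with $\sum_n\max_{d\in D_n}|d|<\infty$, and points $b^n\in D_n$, with the following properties. Call a choice of $d^n\in D_n$, $n\in\omega$, admissible if $w^0+\sum_nd^n\in N$. Then:*

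(i) *in an admissible choice, $d^n=b^n$ for at most one $n$;*

(ii) *for each $n$, some admissible choice has $d^n=b^n$.*

*Proof.* If an open cube meets at most one component of the complement, then $N$ agrees in that cube with a finite union of closed half-spaces. Hence there is $w^0\in N$ every neighborhood of which meets two components. Translate so that $w^0=0$.

*Case 1: $0$ is in the closures of two components.* In a ball $B$ about $0$, these components agree with disjoint open convex cones $T_1,T_2$. So $N\cap B$ misses $T_1\cup T_2$ and contains $B\cap\operatorname{bdy}T_1$.

Take $u\in T_1$ and $v\in T_2$. Since $u+tv\in T_2$ for large $t$, we can rescale $v$ so that $u+v\in\operatorname{bdy}T_1$. There is then $M>1$ such that, for $\lambda,\nu\ge0$,
$$\lambda u+\nu v\in\begin{cases}T_1&\text{if }\lambda>\nu,\\ \operatorname{bdy}T_1&\text{if }\lambda=\nu,\\ T_2&\text{if }\nu>M\lambda.\end{cases}$$
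For $0<\theta<1$ put
$$s_n=\sum_{m>n}\theta^m,\qquad b^n=s_nu,\qquad D_n=\{0,\ b^n,\ \theta^nv\}.$$
Take $\theta$ so small that all sums $\sum d^n$ lie in $B$ and $M\theta^2<(1-\theta)^2$.

Consider a choice whose first nonzero term is $d^n$. Let $\lambda$ and $\nu$ be its total coefficients of $u$ and $v$. If $d^n=\theta^nv$, then $\nu\ge\theta^n$ and $\lambda\le\theta^{n+2}/(1-\theta)^2$, so the sum is in $T_2$. If $d^n=b^n$, then $\lambda\ge s_n\ge\nu$, and $\lambda=\nu$ exactly when $d^m=\theta^mv$ for all $m>n$. This proves (i) and (ii).

*Case 2: $0$ is in the closure of at most one component.* Then there are components $U_n$ with $0<\sigma_n=\operatorname{dist}(0,U_n)\to0$. Passing to a subsequence, choose $u^n\in U_n$ such that $u^n/\sigma_n$ tends to a unit vector $v$.

For fixed $0<t<1$ and large $n$, the point $u^n-t\sigma_nv$ has norm less than $\sigma_n$, so it is not in $U_n$. After discarding finitely many terms, we therefore have points
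$$b^n=u^n-t_nv\in\operatorname{bdy}U_n\subset N,\qquad t_n>0,\quad t_n/\sigma_n\to0.$$
In particular $b^n\ne0$, $b^n\to0$ and $b^n/|b^n|\to v$.

Let $W(\varepsilon)=\{w:|w-(w\cdot v)v|<\varepsilon\,w\cdot v\}$. The set $U_n$ is open and convex and contains $b^n+t_nv$. Hence there is $\varepsilon_n>0$ such that $b^n+w\in U_n$ whenever $w\in W(\varepsilon_n)$ and $|w|\le\varepsilon_n$. Pass to a subsequence for which
$$b^m\in W(\varepsilon_n)\ \text{ for all }m>n,\qquad \sum_{m>n}|b^m|\le\varepsilon_n.$$
Every nonempty finite or infinite sum of distinct terms $b^m$, $m>n$, lies in $W(\varepsilon_n)$. Adding such a sum to $b^n$ thus gives a point of $U_n$. So $D_n=\{0,b^n\}$ satisfies (i) and (ii). ∎

*Remark* 3.5. The class $\mathscr K_1$ contains all closed convex sets. It is preserved by finite unions and by intersection with closed convex sets. Lemmas 3.1 and 3.2, with $A=\{0\}$, give $\mathscr K_2\subset\mathscr K_1$.

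For $k=1$, every closed set is in $\mathscr K_2$. For $k=2$, a circle is not in $\mathscr K_1$, a disc is in $\mathscr K_1\setminus\mathscr K_2$, and a line is in $\mathscr K_2\setminus\mathscr K_3$. The Sierpiński carpet repeated periodically over the plane is in $\mathscr K_2$, so the carpet itself is in $\mathscr K_1$.

The definition of $\mathscr K_1$ is akin to the visual independence conditions studied in [8]. The reduction to a triangle in Lemma 3.3 is familiar from Tietze's theorem on local convexity; see [12]. Case 1 of Lemma 3.4 is modeled on the second example in [14, Remark 6.14].

**4. Solutions versus splices of infinite effectiveness.** We now show that, unless some splice of a sequence has finite cost and infinite effectiveness, Condition (γ) improves to an integrable bound along that sequence. Theorem 2.2 then applies. Corollary 4.3 is the form used later.

LEMMA 4.1. *Assume* (γ) *and* (δ). *Let $q_1,q_2,\ldots\in\Phi_*$, and suppose $E(p)<\infty$ for every splice $p$ of this sequence which lies in $\Phi_*$. Then for each $\varepsilon>0$ there is a summable $h_\varepsilon$ such that*
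$$\operatorname{dist}(z^n,Q)\le\varepsilon|z^n|+h_\varepsilon\quad\text{a.e., for all }n\in\omega.\tag{4.1}$$

*Proof.* Each $q_n$ is itself a splice, so each $z^n$ is summable.

*Step 1.* We claim that for every summable $g\ge0$, the function
$$m_g=\sup_n\,(e^n)^+\,\mathbf 1_{\{|c^n|\le g\}}$$
is summable. Suppose not. By (δ), $m_g$ is finite a.e. on $X''$. Define a finite measurable $\varphi\ge0$ as follows. Where $m_g<\infty$, let $\varphi=m_g/2$. If $\{m_g=\infty\}$ has positive measure, let $\varphi$ have infinite integral over that set; this is possible because $\mu$ is nonatomic there. In either event $\int\varphi\,d\mu=\infty$.

Where $m_g>0$, let $p=q_n$ for the least $n$ with $|c^n|\le g$ and $e^n>\varphi$. Elsewhere let $p=q_1$. Then $|c^p|\le g+|c^1|$, $(e^p)^-\le(e^1)^-$, and $E(p)=\infty$, contrary to hypothesis.

*Step 2.* Let $\psi_M=\sup_n(e^n-M|c^n|)^+$. We claim that $\psi_M$ is summable over $X'$ for some $M\ge1$.

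Call a measurable $S\subset X'$ *heavy* if $\int_S\psi_M\,d\mu=\infty$ for all $M$, and suppose $X'$ is heavy. Since $\psi_M$ decreases in $M$, whenever a heavy set is split in two, one part is heavy. Given $j$, a heavy set can be split so that $\psi_{2^j}$ has integral greater than 1 on both parts: apply Theorem 2.1 to a summable minorant with integral greater than 2. Continuing each time in a heavy part, we obtain disjoint sets $S_1,S_2,\ldots\subset X'$ with $\int_{S_j}\psi_{2^j}\,d\mu>1$.

By monotone convergence, some splice $p_j$ of finitely many $q_n$ satisfies
$$\int_{S_j}(e^{p_j}-2^j|c^{p_j}|)^+\,d\mu>1.$$
By Theorem 2.1 there is $T_j\subset S_j$ on which $e^{p_j}>2^j|c^{p_j}|$ and for which $\int_{T_j}e^{p_j}\,d\mu=1$. Then $\int_{T_j}|c^{p_j}|\,d\mu\le2^{-j}$. The splice equal to $p_j$ on $T_j$ for each $j$, and to $q_1$ elsewhere, is in $\Phi_*$ and has $E=\infty$. This contradiction proves the claim.

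*Step 3.* Fix $M$ from Step 2. It suffices to treat $\varepsilon$ so small that $\operatorname{dist}((w,d),R)\le\varepsilon|(w,d)|$ implies $d\ge2M|w|$. By (γ), for each $n$ and a.e. $x$, one of the following holds:

- $|c^n|\le g_\varepsilon$, in which case $\operatorname{dist}(z^n,Q)\le|c^n|+(e^n)^+\le g_\varepsilon+m_{g_\varepsilon}$;
- $\operatorname{dist}(z^n,Q)\le\varepsilon|z^n|$;
- $x\in X'$ and $e^n\ge2M|c^n|$, in which case $|z^n|\le2e^n\le4\psi_M$.

Thus $h_\varepsilon=g_\varepsilon+m_{g_\varepsilon}+4\psi_M\mathbf 1_{X'}$ satisfies (4.1). ∎

LEMMA 4.2. *Assume* (β), *and let $N$ be closed with $N-P\subset N$. Let $q_n$ be feasible, with $(C(q_n))$ bounded, $E(q_n)$ finite, and $E(q_n)\to V\in(-\infty,\infty]$. Suppose that for each $\varepsilon>0$,* (4.1) *holds with a summable $h_\varepsilon$. Then $V<\infty$, and some feasible $q$ has $E(q)\ge V$.*

*Proof.* Let $m=2k-r+1$, and define the injective linear map $L:\mathscr E_{k+1}\to\mathscr E_m$ by
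$$Lz=(z_1,\dots,z_k,-z_{r+1},\dots,-z_{k+1}).$$
Then $Q=\{z:Lz\ge0\}$, and $(Lz)_i^-\le\operatorname{dist}(z,Q)$ for each $i$. Hence
$$|z|\le\sum_i|(Lz)_i|\le z_1+\dots+z_r-z_{k+1}+2m\operatorname{dist}(z,Q).$$
Taking $\varepsilon=1/(4m)$ in (4.1), we get
$$\tfrac12\int|z^n|\,d\mu\le\sum_{i\le r}C_i(q_n)-E(q_n)+2m\int h_\varepsilon\,d\mu.$$
So $b=\sup_n\int|z^n|\,d\mu$ is finite, and $V<\infty$.

For every measurable $S$ and every $\varepsilon>0$, (4.1) now gives
$$\int_S(Lz^n)_i^-\,d\mu\le\varepsilon b+\int_Sh_\varepsilon\,d\mu.$$
Therefore the negative parts of $Lz^n/\rho$ are uniformly integrable for the finite measure $\rho\,d\mu$.

Pass to a subsequence with $C(q_n)\to w\in N$, and apply Theorem 2.2. Since $L$ is injective, we obtain a summable $f$ such that $f(x)$ is a limit point of $(z^n(x))$ a.e. and $(w,V)-\int f\,d\mu\in Q$. With $q$ given by (β), it follows that $(w,V)-(C(q),E(q))\in Q$. Thus $C(q)\in w-P\subset N$ and $E(q)\ge V$. ∎

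COROLLARY 4.3. *Assume* (β), (γ) *and* (δ), *and let $N$ be closed with $N-P\subset N$. If there is no solution, then every maximizing sequence in $\Phi_*$ with bounded costs has a splice $p\in\Phi_*$ with $E(p)=\infty$.*

*Proof.* The terms have finite effectiveness, since none is a solution. If there were no such splice, Lemmas 4.1 and 4.2 would give a solution. ∎

**5. Necessity of the conditions on the constraint set.** Define the *type* $\tau$ of $\mu$ as follows:

- $\tau=0$ if $X$ is a finite union of atoms;
- $\tau=1$ if $\mu$ is nonatomic;
- $\tau=2$ if $\mu(X')>0$ and the number of atoms is finite and positive;
- $\tau=3$ if there are infinitely many atoms.

We call $(Y,c,e)$ a *bounded problem* if $\operatorname{rng}C$ is bounded, (β) holds with $r=0$, and (δ) and (κ) hold. No bound on $E$ is required.

We call $(Y,c,e)$ *elementary* if it has the following properties:

- the data are independent of $x$ on each piece of a countable measurable partition of $X$;
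- each $Y(x)$ is a compact subset of $\mathscr E_k$, and $c(x,\cdot)$ and $e(x,\cdot)$ are continuous;
- $e\ge0$, and $|c|$ is dominated by a summable function of $x$.

An elementary problem is a bounded problem, by compactness and Lemma 2.3 (i)(a). If $X$ is a Borel subset of a complete separable metric space and $\mu$ is Borel regular, the partitions below can be taken Borel. The examples then satisfy (α) as well.

THEOREM 5.1. *If $\mu$ has type $\tau$ and $N\notin\mathscr K_\tau$, then there is an elementary problem over $\mu$ for which the supremum of $E$ over the feasible functions is $1$ and is not attained.*

*Proof.* Suppose first that $N$ is not closed, and take $w\in\operatorname{cl}N\setminus N$. Let $Y(x)$ be the closed unit ball about $w$, and put
$$c(x,y)=\rho(x)y,\qquad e(x,y)=\rho(x)(1-|y-w|).$$
Constant functions show that the supremum is 1. But $E(q)=1$ forces $q=w$ a.e., which is not feasible. We may now assume $N$ is closed and $\tau\ge1$.

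*A basic construction.* Let $N'$ be closed and not in $\mathscr K_1$. Let $W\subset X$ be partitioned into sets $S_1,S_2,\dots$ of finite positive measure. By Lemma 3.1, some compact convex $K$ has distinct maximal marked faces $G_1,G_2,\dots$ relative to $N'$. Choose $w^n\in N'\cap\operatorname{ri}G_n$. Passing to a subsequence, assume that $(w^n)$ converges to a point different from all its terms.

For $x\in S_n$ let $Y(x)=\operatorname{cl}\{w^1,w^2,\dots\}$, and put
$$c(x,y)=\frac{2^{-n}y}{\mu(S_n)},\qquad e(x,y)=\frac{1-1/n}{\mu(S_n)}\,\mathbf 1_{\{y=w^n\}}.\tag{5.1}$$
These are continuous in $y$, since $w^n$ is isolated. The constant function $w^n$ has cost $w^n\in N'$ and effectiveness $1-1/n$ over $W$.

Suppose $q$ has cost $u\in N'$ over $W$ and equals $w^n$ on a set of positive measure. Then $u$ is a convex combination of $w^n$, with positive weight, and a point of $K$. So the marked face $K_u$ contains $G_n$, and $K_u=G_n$ by maximality. This can happen for at most one $n$. Hence the effectiveness of $q$ over $W$ is less than 1.

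If $\tau=1$, use this construction with $W=X$ and $N'=N$.

Suppose $\tau\in\{2,3\}$ and $N\notin\mathscr K_2$. Lemma 3.3 gives a nonempty compact $A$ for which the closed set $N'=N-A$ is not in $\mathscr K_1$. On one atom $X_0$ let $Y(x)=A$, $c(x,y)=y/\mu(X_0)$ and $e=0$. Use the basic construction on $W=X\setminus X_0$. A function on $W$ has a feasible extension exactly when its cost is in $N'$, so the conclusion follows.

There remains the case $\tau=3$ and $N\in\mathscr K_2\setminus\mathscr K_3$. List the atoms as $X_0,X_1,\dots$, and take $w^0,D_n,b^n$ from Lemma 3.4. On $X_n$, $n\ge1$, let
$$Y(x)=D_n,\qquad c(x,y)=\frac y{\mu(X_n)},\qquad e(x,y)=\frac{1-1/n}{\mu(X_n)}\,\mathbf 1_{\{y=b^n\}}.$$
On $X_0\cup X'$ allow a single choice, with $e=0$, with $c=w^0/\mu(X_0)$ on $X_0$, and with $c=0$ on $X'$. By Lemma 3.4, the values of $E$ on the feasible functions are exactly the numbers $1-1/n$, $n\in\omega$. ∎

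**6. Results on existence and classification.** The splice given by Corollary 4.3 need not be feasible. Lemmas 6.1 and 6.2 give two ways to change its cost while keeping its effectiveness infinite. With § 3 they yield Theorem 6.3, and with § 5 this yields Theorem 6.4. We write $C'(q)=\int_{X'}c^q\,d\mu$ and $E'(q)=\int_{X'}e^q\,d\mu$.

LEMMA 6.1. *Let $p\in\Phi_*$ be a splice of $q_1,q_2,\ldots\in\Phi_*$ with $E'(p)=\infty$. If $u\in\operatorname{ri}\operatorname{conv}\{C'(q_n):n\in\omega\}$, then some $q\in\Phi_*$ has $C'(q)=u$ and $E'(q)=\infty$.*

*Proof.* By Theorem 2.1, the set $F=C'(\Phi_*)$ is convex. Its face $G=F_u$ contains every $C'(q_n)$.

Suppose two members of $\Phi_*$ have $C'$ values in $G$, and form two complementary splices of them. The $C'$ values of the splices lie in $F$ and have the same midpoint as the original values, so they lie in $G$. By induction, every splice of finitely many $q_n$ has its $C'$ value in $G$.

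Keep $p$ on the first $n$ sets of its partition and replace it by $q_1$ elsewhere. Letting $n\to\infty$, dominated convergence gives $C'(p)\in F\cap\operatorname{cl}G=G$.

Since $u\in\operatorname{ri}G$, there are an integer $j\ge2$ and $q_0\in\Phi_*$ with
$$u=(1-1/j)\,C'(q_0)+(1/j)\,C'(p).$$
By Theorem 2.1, partition $X'$ into $j$ sets over which $c^p-c^{q_0}$ has equal integrals. Over one of them $e^p$ has infinite integral. Let $q=p$ on that set and $q=q_0$ elsewhere. ∎

LEMMA 6.2. *If $p,q\in\Phi_*$, $E(p)=\infty$ and $\varepsilon>0$, then there is a measurable $S$ with $\int_S|c^p-c^q|\,d\mu<\varepsilon$ and $\int_Se^p\,d\mu=\infty$.*

*Proof.* By summability and Theorem 2.1, we can partition $X$ into finitely many atoms and finitely many sets over which $|c^p-c^q|$ has integral less than $\varepsilon$. The integral of $e^p$ over an atom is finite, so one of the other sets serves as $S$. ∎

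THEOREM 6.3. *Assume* (β), (γ) *and* (δ). *Let $N$ be closed with $N-P\subset N$. Suppose some maximizing sequence has bounded costs, as is the case if $N\cap\operatorname{rng}C$ is nonempty and bounded. Then a solution exists in each of the following cases:*

(i) *$E(q)<\infty$ for all $q\in\Phi_*$;*

(ii) *$\mu$ is nonatomic and $N\in\mathscr K_1$;*

(iii) *$\mu$ has finitely many atoms,* (κ) *holds, and $N\in\mathscr K_2$;*

(iv) *$N\in\mathscr K_3$.*

*Proof.* Suppose there is no solution. Then the supremum exceeds $-\infty$, so there is a maximizing sequence $(q_n)$ in $\Phi_*$ with bounded costs. By Corollary 4.3,
$$\text{every subsequence of }(q_n)\text{ has a splice }p\in\Phi_*\text{ with }E(p)=\infty.\tag{6.1}$$
This is impossible in case (i). In each other case we construct a feasible function with $E=\infty$. Such a function is a solution, which gives a contradiction.

In case (ii), use Lemma 3.1 (iii) to pass to a subsequence for which $\operatorname{ri}\operatorname{conv}\{C(q_n)\}$ contains a point $u\in N$. By (6.1) and Lemma 6.1, some $q$ has $C(q)=u$ and $E(q)=\infty$.

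In case (iii), let $A=\{C(q)-C'(q):q\in\Phi_*\}$. By splicing and (κ), this is a finite sum of compact sets, so it is compact. Hence the sequence $u^n=C'(q_n)$ is bounded. By Lemma 3.2 we may pass to a subsequence and find $a\in A$ and $u\in\operatorname{ri}\operatorname{conv}\{u^n\}$ with $a+u\in N$.

The splice $p$ in (6.1) has $E'(p)=\infty$, because there are only finitely many atoms. Lemma 6.1 gives $q\in\Phi_*$ with $C'(q)=u$ and $E'(q)=\infty$. On $X''$, replace $q$ by a member of $\Phi_*$ whose cost over $X''$ is $a$. The result is feasible and has $E=\infty$.

In case (iv), pass to a subsequence with $C(q_n)\to w\in N$. Choose $\varepsilon>0$ such that, in the open ball $B$ of radius $2\varepsilon$ about $w$, the set $N$ agrees with a finite union of closed half-spaces. After passing to a further subsequence, one of these half-spaces, $H=\{u:\eta\cdot u\ge b\}$, satisfies
$$C(q_n)\in H\quad\text{and}\quad|C(q_n)-w|<\varepsilon\qquad\text{for all }n.$$
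Note that $H\cap B\subset N$. Take $p$ from (6.1), and take $S$ from Lemma 6.2 with $q=q_1$.

If $\eta\cdot(c^p-c^1)\ge0$ a.e. on $S$, splice $p$ on $S$ with $q_1$ off $S$. The result has cost in $H\cap B$ and infinite effectiveness.

Otherwise there are $n$ and a set $T\subset S$ of positive measure on which $p=q_n$ and $\eta\cdot(c^1-c^n)>0$. Let $q=q_1$ on $T$ and $q=q_n$ off $T$. Then
$$\eta\cdot C(q)>b\qquad\text{and}\qquad|C(q)-C(q_n)|<\varepsilon.$$
So $C(q)\in B\cap\operatorname{int}H\subset\operatorname{int}N$. Apply Lemma 6.2 to $p$ and this $q$, with a radius small enough that the ball about $C(q)$ lies in $N$. Replacing $q$ by $p$ on the resulting set gives a feasible function with $E=\infty$. ∎

THEOREM 6.4. *Let $\mu$ be a nonzero σ-finite measure of type $\tau$, and let $N\subset\mathscr E_k$. The following are equivalent:*

(i) $N\in\mathscr K_\tau$;

(ii) *every bounded problem over $\mu$ which has a feasible function has a solution;*

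(iii) *every elementary problem over $\mu$ which has a feasible function and a finite supremum has a solution.*

*Proof.* A bounded problem satisfies (γ) by Lemma 2.3. So (i) implies (ii) by Theorem 6.3 with $r=0$. For $\tau=0$ we use case (i) of that theorem, since $E$ is then a finite sum. Elementary problems are bounded problems, so (ii) implies (iii). Theorem 5.1 shows that (iii) implies (i). ∎

*Remark* 6.5. We have $\mathscr K_3\subset\mathscr K_2$. Indeed, for a measure of type 2, a set in $\mathscr K_3\setminus\mathscr K_2$ would put Theorems 5.1 and 6.3 (iv) in conflict.

Now let $N$ be a nonempty closed convex proper subset of $\mathscr E_k$. By separation, a convex component of its complement is an open half-space, and there can be at most two such components. Hence $N\in\mathscr K_2$ exactly when $N$ is a half-space, a slab, or a hyperplane. Likewise $N\in\mathscr K_3$ exactly when $N$ is a half-space or a slab of positive width.

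In particular, a feasible bounded problem with one scalar constraint $C(q)\le b$, or $a\le C(q)\le b$ with $a<b$, has a solution over every σ-finite measure. The failure in [14, Remark 6.14] depends on the constraint being an equality.

*Remark* 6.6. Theorem 6.13 (iii) of [14] follows from Lemma 2.3 and cases (i) and (ii) of Theorem 6.3, with $r=0$. When the sets $Z(x)$ are closed, Condition (α) is no longer needed.

In the problem of Aumann and Perles [2], $\mu$ is Lebesgue measure on $[0,1]$, $c(x,y)=y\ge0$, and $e$ is Borel, nonnegative, and nondecreasing and upper semicontinuous in $y$. Their growth condition is that $e\le\varepsilon|y|$ once $|y|$ exceeds a summable function depending on $\varepsilon$. With $r=k$ we have $\operatorname{dist}(z^q,Q)=e^q$, so (γ) holds, and (β) holds by Lemma 2.3 (i)(b). Case (ii), with $N=w-P$ and $w\ge0$, gives a maximum subject to $C\le w$. Monotonicity then gives one subject to $C=w$.

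Lemma 4.2 is the usual derivation of existence from Fatou's lemma, as in [3]. What is added here is that a bound such as (4.1) need not be assumed, and it may fail off the feasible set. Lemma 6.1 adapts [14, Theorem 6.10], with one face replacing the induction on supporting hyperplanes in the proof of [14, Theorem 6.13]. Reduction to a face also appears in [6], for convex integral functionals. Lemma 6.2 extends the closing observation of [14, Remark 6.14].

*Remark* 6.7. We close with three examples which limit further weakening of the hypotheses of Theorem 6.3. In each, $r=0$ and the sets $Z(x)$ are closed.

First, no ray can be added to $Q\cup R$ in (γ). Given $(a,b)\in\mathscr E_k\times\mathscr E_1$ with $a\ne0$, take Lebesgue measure on $[0,1]$ and
$$Y(x)=[0,\infty),\qquad c(x,y)=ya,\qquad e(x,y)=by-\frac y{1+y},\qquad N=\{a\}.$$
Then $Z(x)$ is within distance 1 of the ray through $(a,b)$. Every feasible $q$ has $\int q\,d\mu=1$, hence $E(q)<b$. But $q=n\mathbf 1_{[0,1/n]}$ gives $E(q)=b-1/(n+1)$.

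Second, the ray $R$ cannot be allowed on $X''$. Take counting measure on $\omega$, with $Y(x)=\{0,1\}$, $c(x,y)=y$, $e(x,y)=xy$, and $N=(-\infty,1]\in\mathscr K_3$. The version of (γ) with $Q\cup R$ on $X''$ holds. The supremum is $\infty$, and it is not attained.

Third, (κ) cannot be deleted from case (iii), even when $\operatorname{rng}C$ is bounded. Let $v^1,v^2,\dots$ be distinct unit vectors of $\mathscr E_3$ with third coordinate 0, converging to a vector different from all of them. Let $N\in\mathscr K_2$ be the complement of
$$\bigcup_n\Big\{w:\ v^n\cdot w<1,\ \ \frac1{n+1}<w_3<\frac1n\Big\}.$$
Let $X$ consist of a Lebesgue interval and one atom of measure 1. On the atom let $Y=\omega$, the choice $n$ having cost $(0,0,2/(2n+1))$ and effectiveness $-n$. On the interval use (5.1), with $v^n$ in place of $w^n$ and $n+1-1/n$ in place of $1-1/n$.

A function which chooses $n$ on the atom is feasible exactly when it equals $v^n$ a.e. on the interval. Its effectiveness is then $1-1/n$, so there is no solution.
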